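\documentclass[paper=a4, fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{cite}

\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SRF}{\mathrm{SRF}}
\newcommand{\diag}{\operatorname{diag}}

\title{The gain from positivity in super-resolution of near-colliding point sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Ammari showed that, on the line, a cluster of positive point sources is as hard to super-resolve as a cluster of complex ones. In this paper, we determine how far this conclusion extends to $\R^k$, $k\geqslant 2$. We consider a single cluster of $p$ positive sources, with $p$ known, and keep its shape and amplitudes fixed while the super-resolution factor $\SRF$ tends to infinity. Among clusters of comparable extent and bounded amplitudes, the critical noise level for recovery is $\SRF^{-\nu^+}$ if positivity is known and $\SRF^{-\nu}$ if it is not, for integers $\nu^+\leqslant\nu$ that depend on the signal. We prove that $(\nu-\nu^+)(\nu^++2)\leqslant 2p$, and that the largest possible gain $\nu-\nu^+$ lies between $\frac12\sqrt p-5$ and $\sqrt{2p}$ in every dimension $k\geqslant2$. If the nodes lie on a real algebraic curve of degree $D$, the gain is at most $D-1$. If moreover $p\geqslant D^3$, it is at most $\lfloor D/2\rfloor+1$ for almost all amplitudes. The last bound is optimal up to an additive constant: every positive signal whose nodes form an equispaced $D\times t$ grid, $2\leqslant D\leqslant t$, gains at least $\lfloor D/2\rfloor-2$.
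\end{abstract}

\section{Introduction}

The problem of super-resolution (SR) is to recover the fine structure of a signal when only noisy low-frequency data are available. It can be solved only with prior information, and the two most common priors are sparsity and positivity. A sparse signal in $\R^k$ and its Fourier transform are written as
\[
F=\sum_{j=1}^p a_j\delta_{x_j},\qquad \mathcal F[F](\omega)=\sum_{j=1}^p a_je^{-2\pi i\,\omega\cdot x_j},\qquad x_j\in\R^k .
\]
The amplitudes $a_j$ and the nodes $x_j$ are to be estimated from a function $\Phi$ such that
\begin{equation}\label{equ:model}
|\Phi(\omega)-\mathcal F[F](\omega)|\leqslant\epsilon,\qquad \omega\in[-\Omega,\Omega]^k .
\end{equation}
Here $\epsilon$ is the noise level and $\Omega$ is the cutoff frequency. The difficulty of the problem is measured by $\SRF=(\Omega\Delta)^{-1}$, where $\Delta$ is the least distance between two nodes.

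For a cluster of $p$ nodes on the line, Batenkov, Goldman and Yomdin \cite{BGY} found the minimax error rates for complex amplitudes in the regime $\epsilon\lesssim\SRF^{-2p+1}$. Liu and Ammari \cite{LA} proved that the rates are the same for positive amplitudes. Their key observation is that a $p$-term signal which shares the moments of degree at most $2p-2$ with a positive $p$-term signal is itself positive. Thus, on the line, positivity adds nothing to sparsity. The argument relies on the interlacing of real points, and the present paper asks what remains of its conclusion when the nodes are not collinear.

\subsection{Main contribution}

In several dimensions the difficulty of a cluster depends on its shape, so we compare the two priors signal by signal. To a positive signal $F$ with $p$ nodes we attach two integers $\nu^+\leqslant\nu$ (Definition \ref{defi:exponents}). As $\SRF\to\infty$, the critical noise level for recovering $F$ among $p$-term clusters of comparable extent and bounded amplitudes is $\SRF^{-\nu}$. It becomes $\SRF^{-\nu^+}$ when the amplitudes are known to be positive (Proposition \ref{prop:threshold}). The \emph{gain} $\nu-\nu^+$ is therefore the number of powers of $\SRF$ that positivity saves. On the line, $\nu=\nu^+=2p-1$ by \cite{BGY,LA}. We prove the following in every dimension $k\geqslant2$.
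\begin{itemize}
\item For every positive signal (Theorem \ref{thm:upper}),
\[
(\nu-\nu^+)(\nu^++2)\leqslant 2p\qquad\text{and}\qquad \nu-\nu^+<\sqrt{2p}.
\]
If the nodes lie on a real algebraic curve of degree $D$, then $\nu-\nu^+\leqslant D-1$. The equality of the two exponents on a line is the case $D=1$.
\item For any $p\geqslant D^3$ nodes on such a curve and almost all positive amplitudes (Theorem \ref{thm:typical}),
\[
\nu-\nu^+\leqslant\lfloor D/2\rfloor+1 .
\]
\item For an equispaced $s\times t$ grid with $2\leqslant s\leqslant t$ and all positive amplitudes (Theorem \ref{thm:lower}),
\[
\nu^+=2t\qquad\text{and}\qquad \nu\geqslant 2t+\lfloor s/2\rfloor-2 .
\]
\end{itemize}
The third result shows that the conclusion of \cite{LA} fails already for a block of pixels. Any positive $20\times20$ block can be recovered at noise level $o(\SRF^{-40})$ if positivity is known. Without this knowledge, noise of order $\SRF^{-48}$ makes it indistinguishable from a different signal with at most $400$ real amplitudes.

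Since an $s\times t$ grid lies on a curve of degree $s$, the second bound cannot be lowered by more than $3$. Square grids show that the largest gain among all signals with $p$ nodes has order exactly $\sqrt p$, uniformly in $k\geqslant 2$ (Theorem \ref{thm:order}). We do not determine the best constant in front of $\sqrt p$. All our results concern the noise threshold of a single cluster. We do not study the error rates below the threshold or the effect of non-cluster nodes.

The upper bounds rest on the following replacement for interlacing. If a complex signal matches many moments of $F$, then all the nodes at which the two signals differ lie on a curve of low degree, and at least half of these nodes belong to $F$. We then obtain a positive competitor by sliding the nodes of $F$ along that curve. For the lower bound, we compress each column of the grid by Gauss quadrature. The nodes saved in this way are placed in a distant signed pattern, which repairs the high moments.

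\subsection{Related work and discussion}

The study of noise amplification in terms of $\SRF$ goes back to Donoho \cite{Donoho}. Besides \cite{LA}, the works \cite{LHA,HLW} compare the resolution limits of positive and general sources, in the worst case and for two sources, respectively. They find no improvement in order from positivity. In several dimensions, the worst-case bounds \cite{DB,HLL} are governed by collinear nodes, so they cannot detect the gain studied here. The role of the shape of a cluster was analyzed by Poon and Peyr\'e \cite{PP} for a convex recovery method, and by Diab and Batenkov \cite{DB} for the singular values of the Vandermonde matrix.

The closest earlier results concern the truncated moment problem. Garc\'ia, Hern\'andez, Junca and Velasco \cite{GHJV} bound the degree of the moments that determine a positive measure, using the generator degree and the interpolation degree of its support. Riener and Schweighofer \cite{RS} and di Dio and Kummer \cite{dDK} use grids to produce moment sequences that need many positive atoms. The inequality $\nu^+\leqslant2t$ for grids follows from the sum-of-squares argument of these papers and is not new.

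Signed representations are related to the real Waring rank \cite{dDS}, which is at most twice the generic rank \cite{BT}. For $k\geqslant3$, comparing this bound with \cite{dDK} separates positive from signed representations, but only at degrees of order $p^{1/k}$. In the plane it allows about $n^2/3$ atoms for the moments of degree at most $n$. This exceeds the $n^2/4$ nodes of the relevant grid and gives no separation. Other differences between positive, real and complex decompositions are studied in \cite{Blekherman,ABC,WY}. To our knowledge, the size of $\nu-\nu^+$ in terms of $p$ or $D$ has not been determined before.

Studying the Hilbert function of the union of two decompositions is an established method in tensor identifiability; see, for example, \cite{AC}. Our main external tool is a theorem of Bigatti, Geramita and Migliore \cite{BGM}. Lemma \ref{lem:curve} is a short consequence of it, and statements of the same kind for Cayley--Bacharach sets can be found in \cite{Picoco}.

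\subsection{Organization of the paper}

Section \ref{section:main} defines the exponents and states the main results. The upper bounds are proved in Section \ref{section:upper}, and the lower bound is proved in Section \ref{section:lower}.

\section{Critical noise exponents with and without positivity}\label{section:main}

In this section, we express the two noise thresholds through moments and state our estimates for their difference. We assume $k\geqslant2$ throughout.

\subsection{Notation and preliminaries}

Let $\mathcal P_p$ be the set of complex measures on $\R^k$ with at most $p$ atoms, and let $\mathcal P_p^+$ consist of the nonnegative ones. A \emph{positive signal with $p$ nodes} is an element of $\mathcal P_p^+$ with exactly $p$ atoms. We denote by $\Pi_n$ the space of real polynomials on $\R^k$ of degree at most $n$, and we put $G(P)=\int P\,\mathrm dG$. We write
\[
G\equiv_nF\qquad\text{if}\qquad G(P)=F(P)\ \text{ for all }P\in\Pi_n .
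\]

\begin{defi}\label{defi:exponents}
Let $F$ be a positive signal with $p$ nodes. The exponent $\nu=\nu(F)$ is the least $n$ such that $F$ is the only $G\in\mathcal P_p$ with $G\equiv_nF$. The exponent $\nu^+=\nu^+(F)$ is defined in the same way with $\mathcal P_p^+$ in place of $\mathcal P_p$.
\end{defi}

Translations preserve the total mass, so $1\leqslant\nu^+\leqslant\nu$. Both exponents are finite by Lemma \ref{lem:interpolation} below.

Shrinking the cluster at a fixed cutoff frequency is equivalent to fixing $F$ and letting $\Omega\to0$. We adopt the second normalization, in which $\SRF\asymp\Omega^{-1}$. As in the minimax problems of \cite{BGY,LA}, the prior bounds the amplitudes and the extent of the cluster.

\begin{defi}
Let $U_M$ be the set of $G\in\mathcal P_p$ whose amplitudes have modulus at most $M$ and whose support has diameter at most $M$. For $F\in U_M$, the error sets are
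\[
E_{\epsilon,\Omega}(F)=\big\{G\in U_M:\ |\mathcal F[G]-\mathcal F[F]|\leqslant\epsilon\text{ on }[-\Omega,\Omega]^k\big\},\qquad
E^+_{\epsilon,\Omega}(F)=E_{\epsilon,\Omega}(F)\cap\mathcal P_p^+ .
\]
An error set \emph{shrinks to $F$} if its elements can be written as $\sum_{j=1}^pb_j\delta_{y_j}$ with $b_j\to a_j$ and $y_j\to x_j$ uniformly as $\Omega\to0$.
\end{defi}

\begin{prop}\label{prop:threshold}
Let $F$ be a positive signal with $p$ nodes, and fix any sufficiently large $M$.
\begin{itemize}
\item[(i)] If $\epsilon=o(\Omega^{\nu})$ as $\Omega\to0$, then $E_{\epsilon,\Omega}(F)$ shrinks to $F$.
\item[(ii)] There are a fixed signal $G\neq F$ and a constant $K$ such that $G\in E_{\epsilon,\Omega}(F)$ whenever $\epsilon\geqslant K\Omega^\nu$.
\end{itemize}
The same statements hold for $E^+_{\epsilon,\Omega}(F)$ with $\nu^+$ in place of $\nu$.
\end{prop}

\begin{proof}
For (ii), take $G\neq F$ with $G\equiv_{\nu-1}F$ and apply Taylor's formula.

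For (i), let $G\in E_{\epsilon,\Omega}(F)$ and let $y$ be a node of $G$. On the cube $[-\Omega,\Omega]^k$ we have
\[
\mathcal F[G](\omega)=e^{-2\pi i\,\omega\cdot y}\big(G(1)+O(\Omega)\big),\qquad \mathcal F[F](\omega)=F(1)+O(\Omega).
\]
Moreover, $F(1)>0$ and $|G(1)-F(1)|\leqslant\epsilon=O(\Omega)$. Hence $e^{-2\pi i\,\omega\cdot y}=1+O(\Omega)$ on the whole cube, which forces $|y|=O(1)$. Thus the nodes of $G$ are uniformly bounded, and for $u\in[-1,1]^k$,
\[
\mathcal F[G-F](\Omega u)=\sum_{|\alpha|\leqslant\nu}\frac{(-2\pi i\Omega)^{|\alpha|}}{\alpha!}\,(G-F)(x^\alpha)\,u^\alpha+O(\Omega^{\nu+1}).
\]
By the equivalence of norms on polynomials of degree at most $\nu$,
\[
(G-F)(x^\alpha)=O\big((\epsilon+\Omega^{\nu+1})\Omega^{-|\alpha|}\big)=o(1),\qquad|\alpha|\leqslant\nu .
\]
The parameters of $G$ range over a bounded set, and by Definition \ref{defi:exponents} each of their limit points represents $F$. Since $F$ has exactly $p$ atoms, such a limit point is a permutation of the parameters of $F$. This proves (i). The proof in the positive case is the same.
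\end{proof}

In case (i), every algorithm that returns a signal consistent with the prior and with \eqref{equ:model} recovers $F$, because its output lies in the error set of level $2\epsilon$. In case (ii), the same data can come from $F$ and from $G$, so no algorithm is accurate on both.

A \emph{real curve} is a reduced algebraic curve $C$ of pure dimension one in the complex projective space $\mathbb P^k\supset\R^k$ that is invariant under complex conjugation. It may be singular or reducible. For example, a union of $D$ real lines is a real curve of degree $D$.

\subsection{Estimates of the gain from positivity}

Our first result limits the gain for every configuration of nodes and every choice of amplitudes.

\begin{thm}\label{thm:upper}(\textbf{Upper bound})\\
Every positive signal with $p$ nodes in $\R^k$ satisfies
\begin{equation}\label{equ:product}
(\nu-\nu^+)(\nu^++2)\leqslant2p
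\end{equation}
and $\nu-\nu^+<\sqrt{2p}$. If its nodes lie on a real curve of degree $D$, then $\nu-\nu^+\leqslant D-1$.
\end{thm}

When the curve carries many nodes, the last bound can be halved by excluding a null set of amplitudes. No genericity is required of the nodes.

\begin{thm}\label{thm:typical}(\textbf{Upper bound for almost all amplitudes})\\
Let $x_1,\ldots,x_p\in\R^k$ be distinct points on a real curve of degree $D$, and suppose that $p\geqslant D^3$. Then, for Lebesgue almost every $\mathbf a\in(0,\infty)^p$, the signal $\sum_ja_j\delta_{x_j}$ satisfies
\[
\nu-\nu^+\leqslant\lfloor D/2\rfloor+1 .
\]
\end{thm}

Both theorems are proved in Section \ref{section:upper}. The next theorem, proved in Section \ref{section:lower}, gives the matching examples. An \emph{$s\times t$ grid} is a set $A\times B\subset\R^2\subset\R^k$, where $A$ consists of $s$ equally spaced numbers and $B$ of any $t$ distinct numbers.

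\begin{thm}\label{thm:lower}(\textbf{Lower bound})\\
Let $2\leqslant s\leqslant t$, and let $F$ be any positive signal whose $p=st$ nodes form an $s\times t$ grid. Then
\[
\nu^+=2t\qquad\text{and}\qquad\nu\geqslant2t+\lfloor s/2\rfloor-2 .
\]
The bound on $\nu$ holds even if only competitors with real amplitudes are admitted.
\end{thm}

For $s=D$ and $t\geqslant D^2$, Theorems \ref{thm:typical} and \ref{thm:lower} both apply, and their bounds on the gain differ by $3$. Also, the left-hand side of \eqref{equ:product} is at least $(s-5)(t+1)$ on a grid. Hence \eqref{equ:product} is sharp up to a factor $2+o(1)$ as $s\to\infty$, whatever the ratio $t/s\geqslant 1$. Combining the upper and lower bounds gives the order of the largest gain.

\begin{thm}\label{thm:order}
For all $k\geqslant2$ and $p\geqslant1$, the maximum over the positive signals with $p$ nodes in $\R^k$ satisfies
\[
\tfrac12\sqrt p-5<\max_F\big(\nu(F)-\nu^+(F)\big)<\sqrt{2p}.
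\]
\end{thm}

\begin{proof}
The upper bound is part of Theorem \ref{thm:upper}. For the lower bound we may assume $s=\lfloor\sqrt p\rfloor\geqslant2$. Let $F$ be a positive signal with $p$ nodes whose support contains $\{1,\ldots,s\}^2$ and is contained in $\{1,\ldots,s+1\}^2$. Lemma \ref{lem:sos} gives $\nu^+\leqslant2s+2$. Apply Theorem \ref{thm:lower} to the part of $F$ on $\{1,\ldots,s\}^2$, and add the other $p-s^2$ atoms of $F$ to the resulting competitor. This gives $\nu\geqslant2s+\lfloor s/2\rfloor-2$. Therefore $\nu-\nu^+\geqslant\lfloor\sqrt p/2\rfloor-4$.
\end{proof}

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:typical}}\label{section:upper}

In this section, $F=\sum_{j=1}^pa_j\delta_{x_j}$ is a positive signal with node set $X$, $|X|=p$.

\subsection{Facts from algebraic geometry}

We identify polynomials of degree at most $n$ with forms of degree $n$ on $\mathbb P^k$. A real curve splits uniquely into \emph{real components}, each of which is either irreducible or a pair of conjugate irreducible curves. We use three standard facts.
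\begin{itemize}
\item[(C1)] (B\'ezout) If $P\in\Pi_n$ has more than $ne$ zeros, counted with multiplicity, on a real component of degree $e$, then $P$ vanishes on that component. A zero counts at least twice if it is a singular point of the component, or a smooth point at which the tangential derivative of $P$ vanishes.
\item[(C2)] If $C$ is a real curve of degree $e$ and $n\geqslant e$, then $\dim\Pi_n|_C\geqslant en-e(e-3)/2$.
\item[(C3)] Let $C,C'$ be real curves of degrees $e,e'$ with no common component. Then some form of degree $e$ vanishes on $C$ and on no irreducible component of $C'$. In particular, $|C\cap C'|\leqslant ee'$.
\end{itemize}
The last two follow by a general linear projection to $\mathbb P^2$, which maps a reduced curve birationally onto a reduced plane curve of the same degree. For a plane curve, the dimension in (C2) equals $\binom{n+2}2-\binom{n-e+2}2$.

For a nonempty finite set $Z\subset\R^k$, put $h_Z(0)=1$ and
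\[
h_Z(i)=\dim\Pi_i|_Z-\dim\Pi_{i-1}|_Z,\qquad i\geqslant1 .
\]
Then $\sum_ih_Z(i)=|Z|$, and the measures $H$ on $Z$ with $H\equiv_N0$ form a space of dimension $\sum_{i>N}h_Z(i)$. Macaulay's growth theorem (see \cite[Section 2]{Migliore}) implies that if $h_Z(i)\leqslant i$, then $h_Z$ is nonincreasing from $i$ on. Consequently,
\begin{equation}\label{equ:macaulay}
h_Z(i)\geqslant\min\{i+1,\,h_Z(j)\},\qquad 0\leqslant i\leqslant j .
\end{equation}
We also need the following part of \cite[Theorem 3.6]{BGM}, as restated in \cite[Theorem 4.1]{CM}.

\begin{thm}[Bigatti--Geramita--Migliore]\label{thm:BGM}
Suppose that $h_Z(d)=h_Z(d+1)=e$, where $d\geqslant e\geqslant1$. Then the forms of degree at most $d$ that vanish on $Z$ define a reduced subscheme of $\mathbb P^k$ of dimension one and degree $e$. If $C$ is its purely one-dimensional part, then $h_{Z\cap C}(i)=h_Z(i)$ for all $i\geqslant d$.
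\end{thm}

Since $Z$ consists of real points, the curve $C$ in this theorem is real.

\subsection{Auxiliary lemmas}

The first lemma is classical. Its last inequality is the flat extension, or matrix pencil, argument; compare \cite{LM}.

\begin{lem}\label{lem:interpolation}
Let $r\leqslant p-1$ be the least degree with $\dim\Pi_r|_X=p$. Then $r\leqslant\nu^+\leqslant\nu\leqslant2r+1$.
\end{lem}

\begin{proof}
If $r\geqslant 1$, there is a nonzero real measure on $X$ that annihilates $\Pi_{r-1}$. Adding a small multiple of it to $F$ shows that $\nu^+\geqslant r$.

Now let $G=\sum_{j=1}^pb_j\delta_{y_j}\equiv_{2r+1}F$. Choose $\ell_1,\ldots,\ell_p\in\Pi_r$ such that $(\ell_i(x_j))_{i,j}$ is the identity matrix, and put $V=(\ell_i(y_j))_{i,j}$. Testing against $\ell_i\ell_{i'}$ and $\varphi\ell_i\ell_{i'}$, with $\varphi$ linear, gives
\[
V\diag(b_j)V^\top=\diag(a_j),\qquad V\diag\big(b_j\varphi(y_j)\big)V^\top=\diag\big(a_j\varphi(x_j)\big).
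\]
So $V$ and $\diag(b_j)$ are invertible, and $V\diag(\varphi(y_j))V^{-1}=\diag(\varphi(x_j))$. Taking $\varphi$ injective on $X\cup\{y_1,\ldots,y_p\}$ shows that $G$ is supported on $X$. Testing against the $\ell_i$ then gives $G=F$.
\end{proof}

The next lemma locates the support of a measure with many vanishing moments.

\begin{lem}\label{lem:curve}
Let $H\neq0$ be a complex measure with finite support $Z\subset\R^k$, and suppose that $H\equiv_N0$ for some $N\geqslant0$. Then at least one of the following holds:
\begin{itemize}
\item[(a)] $|Z|\geqslant j(N+3-j)$ for every integer $j$;
\item[(b)] $Z$ lies on a real curve $C$ of degree $e\leqslant(N+1)/2$, we have $|Z|\geqslant e(N+3-e)$, and every form of degree $N+1-e$ that vanishes on $Z$ vanishes on $C$.
\end{itemize}
\end{lem}

\begin{proof}
Write $h=h_Z$. Since $H\neq0$, we have $\sum_{i>N}h(i)>0$, so $h(N+1)\geqslant1$ by \eqref{equ:macaulay}.

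Suppose first that $h(N+1-i)\geqslant i+1$ for all $0\leqslant i\leqslant(N+1)/2$. Then \eqref{equ:macaulay} gives $h(i)\geqslant\min\{i+1,N+2-i\}$ for $0\leqslant i\leqslant N+1$. Summing, we get $|Z|\geqslant\lfloor(N+3)^2/4\rfloor$, which is (a).

Otherwise, let $e$ be the least integer in $[1,(N+1)/2]$ with $h(N+1-e)\leqslant e$, and put $d=N+1-e\geqslant e$. By minimality, $h(N+1-i)\geqslant i+1$ for $0\leqslant i<e$, and in particular $h(d+1)\geqslant e$. Since $h(d)\leqslant e\leqslant d$, we also have $h(d+1)\leqslant h(d)$. Hence $h(d)=h(d+1)=e$. By \eqref{equ:macaulay},
\[
|Z|\geqslant\sum_{i=0}^{N+1}\min\{i+1,\,e,\,N+2-i\}=e(N+3-e).
\]
Let $C$ be the curve of Theorem \ref{thm:BGM}. Forms of degree $d$ that vanish on $Z$ vanish on $C$ by definition. Since $d\leqslant N$, the measures annihilating $\Pi_N$ on $Z$ and those on $Z\cap C$ form spaces of the same dimension. The two spaces therefore coincide. Thus $H$ is supported on $C$, and (b) holds.
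\end{proof}

The following lemma produces positive competitors. For a line it gives $\nu^+\geqslant2p-1$, so it takes the place of \cite[Theorem 4.1]{LA}.

\begin{lem}\label{lem:slide}
Let $C$ be a real curve of degree $e$ and let $n\geqslant0$. If $2|X\cap C|\geqslant e(n+2)$, then $\nu^+(F)\geqslant n+1$.
\end{lem}

\begin{proof}
Some real component of $C$ satisfies the same hypothesis with its own degree, so we may assume that $C$ is a single real component. Let $X\cap C=\{x_1,\ldots,x_q\}$. If $x_j$ is a smooth point of $C$, choose a regular real parametrization $\gamma_j$ of $C$ near $x_j=\gamma_j(0)$. If $x_j$ is singular, keep it fixed.

We vary the $q$ amplitudes and the parameters of the smooth nodes. Every signal obtained from $\sum_{j\leqslant q}a_j\delta_{x_j}$ in this way defines a linear functional on $W=\Pi_n|_C$. This gives a smooth map from the parameters to $W^*$. At the original parameters, its partial derivatives are the functionals
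\[
P\mapsto P(x_j)\quad(1\leqslant j\leqslant q),\qquad P\mapsto a_j(P\circ\gamma_j)'(0)\quad(x_j\text{ smooth}).
\]
We claim that they span $W^*$ even after a suitable one is deleted.

If some $x_j$ is smooth, delete its derivative functional. A polynomial annihilated by the remaining functionals has at least $2q-1>en$ zeros on $C$, counted with multiplicity. If no $x_j$ is smooth, then $e\geqslant2$, and we delete one evaluation. The number of zeros is then at least $2q-2>en$. In both cases the polynomial vanishes on $C$ by (C1), which proves the claim.

The differential is thus surjective and has a nontrivial kernel. By the implicit function theorem, there are different parameters, arbitrarily close to the original ones, that define the same functional on $W$. Their amplitudes are positive. Keeping the atoms of $F$ outside $C$, we obtain $G\in\mathcal P_p^+$ with $G\neq F$ and $G\equiv_nF$.
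\end{proof}

Taking $n=\nu^+$ in Lemma \ref{lem:slide}, we see that every real curve $C$ satisfies
\begin{equation}\label{equ:count}
2|X\cap C|<(\nu^++2)\deg C .
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Put $g=\nu-\nu^+$ and $N=\nu-1$, so that $N+3-g=\nu^++2$. Choose $G\in\mathcal P_p$ with $G\neq F$ and $G\equiv_NF$, and let $Z$ be the support of $F-G$. All points of $Z\setminus X$ and of $X\setminus Z$ are nodes of $G$. Hence $|Z\setminus X|\leqslant p-|X\setminus Z|=|X\cap Z|$, that is,
\begin{equation}\label{equ:half}
|Z|\leqslant2|X\cap Z|\leqslant2p .
\end{equation}
Apply Lemma \ref{lem:curve} to $F-G$. In case (a), taking $j=g$ gives \eqref{equ:product}. In case (b), \eqref{equ:half} yields
\[
2|X\cap C|\geqslant e(N+3-e).
\]
Lemma \ref{lem:slide} with $n=N+1-e$ gives $\nu^+\geqslant N+2-e$, so $g<e$. The function $j\mapsto j(N+3-j)$ increases on $[0,e]$. Therefore
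\[
g(\nu^++2)=g(N+3-g)\leqslant e(N+3-e)\leqslant2p ,
\]
and \eqref{equ:product} holds in both cases.

Lemma \ref{lem:interpolation} gives $g\leqslant r+1\leqslant\nu^++1$. So \eqref{equ:product} implies $g(g+1)\leqslant2p$, and $g<\sqrt{2p}$. Finally, if $X$ lies on a real curve of degree $D$, then $2p<D(\nu^++2)$ by \eqref{equ:count}. Together with \eqref{equ:product}, this gives $g<D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:typical}}

\begin{proof}
For $D\leqslant4$ the assertion follows from Theorem \ref{thm:upper}, so let $D\geqslant5$. Call $\mathbf a\in(0,\infty)^p$ \emph{exceptional} if the corresponding signal $F$ satisfies $\nu-\nu^+\geqslant\lfloor D/2\rfloor+2$. Suppose that the exceptional vectors do not form a null set. We derive a contradiction in three steps.

\medskip\noindent
\textbf{Step 1.} We show that the competitors of exceptional signals involve only finitely many curves.

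Let $\mathbf a$ be exceptional, and choose $N=\nu-1$, $G$ and $Z$ as in the previous proof. Since $\nu^+\leqslant N$, \eqref{equ:count} gives $2p<D(N+2)$. As $p\geqslant D^3$,
\begin{equation}\label{equ:largeN}
N+2>2D^2 .
\end{equation}
If case (a) of Lemma \ref{lem:curve} held, or case (b) with $e>D$, we would have
\[
|Z|\geqslant(D+1)(N+2-D)=D(N+2)+(N+2)-D(D+1)>2p ,
\]
contrary to \eqref{equ:half}. So case (b) holds with a curve $C$ of degree $e\leqslant D$.

Let $C_i$ be the real components of $C$, let $e_i$ be their degrees, and put $p_i=|X\cap C_i|$. By \eqref{equ:count} and \eqref{equ:half},
\begin{equation}\label{equ:pi}
2p_i<e_i(N+2)\quad\text{for all }i,\qquad\sum_i2p_i\geqslant e(N+3-e).
\end{equation}
Combining these inequalities with \eqref{equ:largeN}, we get
\[
2p_i\geqslant e_i(N+2)-e(e-1)>e_iD^2\geqslant2e_i^2 .
\]
By (C3), $C_i$ is determined by its degree and by the set $X\cap C_i$. Hence $C$ belongs to a finite list that depends only on $X$ and $D$.

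We also need to know that each component carries many points of $Z$. Let $Z_i=Z\setminus\bigcup_{j\neq i}C_j$. By (C3), there is a form $f$ of degree $e-e_i$ that vanishes on $\bigcup_{j\neq i}C_j$ and on no irreducible component of $C_i$; we take $f=1$ if $C=C_i$. Put $n_i=N+1-2e+e_i\geqslant e_i$. If $P\in\Pi_{n_i}$ vanishes on $Z_i$, then the form $Pf$ of degree $N+1-e$ vanishes on $Z$, and hence on $C$. So $P$ vanishes on $C_i$. By (C2),
\begin{equation}\label{equ:Zi}
|Z_i|\geqslant\dim\Pi_{n_i}|_{C_i}\geqslant e_i\Big(N+1-2e+\frac{e_i+3}2\Big)\geqslant e_i(N+3-2e).
\end{equation}

\medskip\noindent
\textbf{Step 2.} We differentiate the competitor with respect to the amplitudes of $F$.

Split $Z$ into three parts. Let $X_0$ be the set of nodes of $F$ that are not nodes of $G$. Let $y_1,\ldots,y_l$ be the points of $Z\setminus X$ that are smooth points of $C$. Let $T$ be the rest of $Z$, so that each point of $T$ belongs to $X$ or is a singular point of $C$. The $y_j$ and the points of $T$ and of $X\setminus Z$ are distinct nodes of $G$. Therefore
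\begin{equation}\label{equ:budget}
|T|+l\leqslant|X\cap Z|\leqslant|X\cap C| .
\end{equation}
There are finitely many possibilities for $N$, $C$, $X_0$, $T$, $l$ and the real components that contain $y_1,\ldots,y_l$. Fix one possibility that occurs for a non-null set $\mathcal A$ of exceptional vectors.

Let $\Sigma$ be the set of triples $(\mathbf c,\mathbf b,\mathbf y)$ such that
\begin{equation}\label{equ:family}
\sum_{x\in X_0}c_x\delta_x+\sum_{z\in T}b_z\delta_z+\sum_{j=1}^lb_j\delta_{y_j}\equiv_N0 .
\end{equation}
Here $\mathbf c\in\R^{X_0}$, the entries of $\mathbf b$ are complex, and $y_1,\ldots,y_l\in\R^k\setminus X$ are distinct smooth points of $C$ on the prescribed components. The set $\Sigma$ is semialgebraic, so it is a finite union of smooth manifolds.

For $\mathbf a\in\mathcal A$, the measure $F-G$ gives a point of $\Sigma$ whose coordinates $c_x$ are the amplitudes of $F$ on $X_0$. Hence the image of $\Sigma$ under the projection to $\mathbf c$ is not a null set. By Sard's theorem, the projection is a submersion at some point of one of the manifolds. (If $X_0$ is empty, any point will do.) From now on, $\mathbf y$ refers to this point, and $Z$ denotes $X_0\cup T\cup\{y_1,\ldots,y_l\}$. The numbers $|Z_i|$ depend only on the data that we fixed, so \eqref{equ:Zi} still holds.

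Let $\mathcal L$ be the space of $P\in\Pi_N$ that vanish on $T$ and vanish, together with their derivative along $C$, at each $y_j$. Given $x\in X_0$, choose a tangent vector to the manifold along which $\dot c_x=1$ and the other $\dot c_{x'}$ vanish. Differentiating \eqref{equ:family} gives
\[
P(x)+\sum_{z\in T}\dot b_zP(z)+\sum_{j=1}^l\big(\dot b_jP(y_j)+b_j\,\nabla P(y_j)\cdot\dot y_j\big)=0,\qquad P\in\Pi_N .
\]
Each $\dot y_j$ is tangent to $C$. Thus $P(x)=0$ for $P\in\mathcal L$, and every $P\in\mathcal L$ vanishes on all of $Z$.

\medskip\noindent
\textbf{Step 3.} We count zeros.

Let $P\in\mathcal L$. A point of $Z_i\setminus X$ is either one of the $y_j$, or a singular point of $C$ that lies on no other real component and is hence singular on $C_i$. In both cases it counts at least twice as a zero of $P$ on $C_i$. By \eqref{equ:pi} and \eqref{equ:Zi}, the number of zeros of $P$ on $C_i$ is at least
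\[
2|Z_i|-p_i>e_i\Big(\frac{3N}2+5-4e\Big)\geqslant e_iN .
\]
The last inequality holds because $N>2D^2-2\geqslant8D-10\geqslant 8e-10$. By (C1), $P$ vanishes on every $C_i$.

The space $\mathcal L$ has codimension at most $|T|+2l$ in $\Pi_N$. Using \eqref{equ:budget} and (C2), we conclude that
\[
2|X\cap C|\geqslant|T|+2l\geqslant\dim\Pi_N|_C\geqslant e\Big(N-\frac{e-3}2\Big)\geqslant e\big(N+1-\lfloor e/2\rfloor\big).
\]
Lemma \ref{lem:slide} now gives $\nu^+\geqslant N-\lfloor e/2\rfloor$ for every positive signal with node set $X$. For $\mathbf a\in\mathcal A$ we have $\nu=N+1$, so $\nu-\nu^+\leqslant\lfloor D/2\rfloor+1$. This contradicts the assumption that $\mathbf a$ is exceptional.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{section:lower}

\subsection{Normalization}

We write $(\xi,\eta)$ for the coordinates in the plane of the grid. The exponents are invariant under invertible affine maps, so we may assume $A=\{1,\ldots,s\}$. Then
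\[
F=\sum_{i=1}^s\delta_i\otimes F_i ,
\]
where each column $F_i$ is a positive measure on $\R$ with $t$ atoms. The competitors that we construct lie in the same plane. It therefore suffices to compare their moments $\xi^\alpha\eta^\beta$ with those of $F$.

\subsection{Auxiliary lemmas}

The first two lemmas are standard; for the first, compare \cite{GHJV,RS,dDK}.

\begin{lem}\label{lem:sos}
If the nodes of a positive signal lie in $A\times B$, where $|A|,|B|\leqslant t$, then $\nu^+\leqslant2t$.
\end{lem}

\begin{proof}
Add the squares of the remaining $k-2$ coordinates to $\prod_{u\in A}(\xi-u)^2+\prod_{u\in B}(\eta-u)^2$. The result is a nonnegative polynomial of degree at most $2t$ with zero set $A\times B$. So every nonnegative $G\equiv_{2t}F$ is supported on $A\times B$. The Lagrange polynomials of $A\times B$ have degree at most $2t-2$, and testing against them gives $G=F$.
\end{proof}

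\begin{lem}\label{lem:prony}
The map $(\mathbf b,\mathbf z)\mapsto\big(\sum_{j=1}^qb_jz_j^\beta\big)_{0\leqslant\beta\leqslant2q-1}$ from $\R^{2q}$ to $\R^{2q}$ has an invertible differential wherever the $z_j$ are distinct and the $b_j$ are nonzero.
\end{lem}

\begin{proof}
A vector orthogonal to the range of the differential is the coefficient vector of a polynomial of degree at most $2q-1$ with $q$ double zeros.
\end{proof}

The next lemma provides the signed pattern. Its size is what produces the constant $1/2$ in Theorem \ref{thm:lower}: about $L^2/4$ nodes, which move only vertically, control about $L^2/2$ moments.

\begin{lem}\label{lem:diamond}
Let $L\geqslant3$. There are $\lfloor L^2/4\rfloor$ distinct points $(\xi_\sigma,\eta^0_\sigma)$, with $\xi_\sigma\in\{1,\ldots,L-1\}$ and $\eta_\sigma^0>0$, and nonzero real numbers $\lambda^0_\sigma$ with the following property. The map $\Psi$ with components
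\[
\Psi_{\alpha\gamma}(\boldsymbol\lambda,\boldsymbol\eta)=\sum_\sigma\lambda_\sigma\,\xi_\sigma^\alpha\,\eta_\sigma^\gamma,\qquad\alpha,\gamma\geqslant0,\quad\alpha+\gamma\leqslant L-3,
\]
vanishes at $(\boldsymbol\lambda^0,\boldsymbol\eta^0)$ and has a surjective differential there.
\end{lem}

\begin{proof}
Let $m=\lfloor L/2\rfloor$ and $m'=\lceil L/2\rceil$. For $\sigma=(i,j)$ with $1\leqslant i\leqslant m$ and $1\leqslant j\leqslant m'$, put
\[
\xi_\sigma=i+j-1,\qquad\eta^0_\sigma=m'+i-j,\qquad\lambda^0_\sigma=(-1)^{i+j}\binom{m-1}{i-1}\binom{m'-1}{j-1}.
\]
The points form a rectangular lattice turned through $45$ degrees. Up to sign, the weights are those of the mixed finite difference of order $m-1$ in $i$ and $m'-1$ in $j$. They annihilate all polynomials of degree at most $m+m'-3=L-3$. Thus $\Psi(\boldsymbol\lambda^0,\boldsymbol\eta^0)=0$.

Since the $\lambda_\sigma^0$ are nonzero, a vector orthogonal to the range of the differential is the coefficient vector of a polynomial $P(\xi,\eta)$ of degree at most $L-3$ such that $P=\partial_\eta P=0$ at all the points. We show that $P=0$.

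The line $\xi=c$ contains $\min\{c,L-c\}$ of the points, for $1\leqslant c\leqslant L-1$. Order these lines by decreasing number of points. Then the $u$-th line contains at least $(L-u)/2$ points. Suppose that $P$ is divisible by the equations of the first $u-1$ lines. The quotient has degree at most $L-2-u$, and it has at least $L-u$ zeros on the $u$-th line, counted with multiplicity. So it is divisible by the equation of that line too. By induction, $P$ is divisible by $L-2$ distinct linear factors, and hence $P=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
The proof has three steps.

\medskip\noindent
\textbf{Step 1.} We show that $\nu^+=2t$.

Lemma \ref{lem:sos} gives $\nu^+\leqslant2t$. By Lemma \ref{lem:prony}, for small $\tau>0$ we can perturb $F_1$ and $F_2$ to positive measures with $t$ atoms whose moments of degree at most $2t-2$ are unchanged, and whose moments of degree $2t-1$ change by $\tau$ and $-\tau$, respectively. The only monomial $\xi^\alpha\eta^\beta$ of degree at most $2t-1$ with $\beta=2t-1$ is $\eta^{2t-1}$, and for it the two changes cancel. We obtain a positive $G\neq F$ with $p$ nodes and $G\equiv_{2t-1}F$. Hence $\nu^+=2t$.

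\medskip\noindent
\textbf{Step 2.} We describe the signed competitor and count its nodes.

Put
\[
v=\lceil s/4\rceil,\qquad q=t-v\geqslant1,\qquad L=2v+\lfloor s/2\rfloor\geqslant3 .
\]
If $s\equiv0,3\pmod4$, then $L=s$ and $4v\geqslant s$. If $s\equiv1,2\pmod4$, then $L=s+1$ and $4v\geqslant s+2$. In both cases $L^2\leqslant4sv+1$, so
\begin{equation}\label{equ:parameters}
L-1\leqslant s,\qquad\lfloor L^2/4\rfloor\leqslant sv .
\end{equation}
Let $\Gamma_i^0$ be the Gauss quadrature rule with $q$ nodes for the positive measure $F_i$. It has distinct real nodes and positive weights, and it shares the moments of degree at most $2q-1$ with $F_i$. Let $\Gamma_i$ denote a variable measure with $q$ atoms, whose nodes and weights are close to those of $\Gamma_i^0$. Put $\Gamma=\sum_i\delta_i\otimes\Gamma_i$.

With the notation of Lemma \ref{lem:diamond} and a small parameter $\rho>0$, we seek the competitor in the form
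\begin{equation}\label{equ:ansatz}
G=\Gamma+\rho^{4q-1}\sum_\sigma\lambda_\sigma\,\eta_\sigma^{-2q}\,\delta_{(\xi_\sigma,\ \eta_\sigma/\rho^2)},
\end{equation}
where $(\boldsymbol\lambda,\boldsymbol\eta)$ is close to $(\boldsymbol\lambda^0,\boldsymbol\eta^0)$. By \eqref{equ:parameters}, all nodes of $G$ lie on the lines $\xi=1,\ldots,s$, and their number is at most $sq+sv=p$.

\medskip\noindent
\textbf{Step 3.} We choose the parameters so that $G\equiv_{2q+L-3}F$.

From \eqref{equ:ansatz},
\[
G(\xi^\alpha\eta^\beta)=\Gamma(\xi^\alpha\eta^\beta)+\rho^{4q-1-2\beta}\sum_\sigma\lambda_\sigma\,\xi_\sigma^\alpha\,\eta_\sigma^{\beta-2q}.
\]
To match all moments with $\beta\leqslant2q-1$, it suffices to match them column by column:
\begin{equation}\label{equ:low}
(\Gamma_i-F_i)(\eta^\beta)+\rho^{4q-1-2\beta}\sum_{\sigma:\ \xi_\sigma=i}\lambda_\sigma\,\eta_\sigma^{\beta-2q}=0,\qquad1\leqslant i\leqslant s,\quad0\leqslant\beta\leqslant2q-1 .
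\end{equation}
The remaining monomials of degree at most $2q+L-3$ are $\xi^\alpha\eta^{2q+\gamma}$ with $\alpha+\gamma\leqslant L-3$. Their moments match if
\begin{equation}\label{equ:high}
\Psi_{\alpha\gamma}(\boldsymbol\lambda,\boldsymbol\eta)+\rho^{1+2\gamma}\,(\Gamma-F)(\xi^\alpha\eta^{2q+\gamma})=0,\qquad\alpha+\gamma\leqslant L-3 .
\end{equation}
All powers of $\rho$ in \eqref{equ:low} and \eqref{equ:high} are positive integers, so the system is smooth near $\rho=0$. At $\rho=0$ it is solved by $\Gamma_i=\Gamma_i^0$ and $(\boldsymbol\lambda,\boldsymbol\eta)=(\boldsymbol\lambda^0,\boldsymbol\eta^0)$.

At this solution, the differential of the system with respect to the parameters of $\Gamma_1,\ldots,\Gamma_s$ and $(\boldsymbol\lambda,\boldsymbol\eta)$ is block diagonal. The first $s$ blocks are invertible by Lemma \ref{lem:prony}, and the last one is surjective by Lemma \ref{lem:diamond}. By the implicit function theorem, the system has real solutions for all small $\rho>0$, and they can be chosen to converge to the above solution as $\rho\to0$.

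Fix a sufficiently small $\rho>0$. Then $G\in\mathcal P_p$ has real amplitudes and $G\equiv_{2q+L-3}F$. Moreover, $G\neq F$, because the nodes $(\xi_\sigma,\eta_\sigma/\rho^2)$ lie outside the grid and carry nonzero amplitudes. Therefore
\[
\nu\geqslant2q+L-2=2t+\lfloor s/2\rfloor-2 ,
\]
which completes the proof.
\end{proof}

\end{document}
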